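# What δ Buys in Local Differential Privacy, and the Minimax Regret of Private Cascading Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the statistical value of $\delta$ in $(\epsilon,\delta)$-local differential privacy (LDP). We prove that an $(\epsilon,\delta)$-LDP protocol on $n$ i.i.d. users can be simulated, to any fixed accuracy in total variation, by a pure $O(\epsilon)$-LDP protocol on the same users together with $O(\delta n)$ public samples. The converse also holds. This is true for non-interactive and sequential protocols at every $\epsilon$, and for fully interactive protocols when $\epsilon\le1$. Earlier reductions to pure LDP require $\delta n\ll1$, which a bandit algorithm with fixed $\delta$ eventually violates. For cascading bandit with $L$ items, lists of length $K\le L/4$ and $\epsilon\le1$, we show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{LT/(\delta+\epsilon^2/K)}\})$.

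## 1 Introduction

In a cascading bandit, a server repeatedly recommends $K$ of $L$ items, and each user clicks the first item that attracts her [15]. Clicks are sensitive, so one would like each user to randomize her feedback before sending it. Wang, Dong, Wang, Li and Shao [23] studied this problem. Their gap-dependent regret bound is proportional to $K^2/\epsilon^2$ under pure LDP and to $K\log(1/\delta)/\epsilon^2$ under $(\epsilon,\delta)$-LDP. They attribute the saving to a tradeoff between $\epsilon$ and $\delta$, and ask for the underlying reason.

Existing theory answers this only for short horizons. When $\delta n\ll1$, approximate LDP reduces to pure LDP [5, 8, 9, 10]. In a bandit, however, $\delta$ is fixed and the number of users grows. Once $\delta n\gg1$, the parameter $\delta$ does help, because each user may publish her record with probability $\delta$. We ask whether any other use of $\delta$ achieves more, and show that up to constants none does.

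**Technical difficulty:** An approximate randomizer need not be a pure one that occasionally leaks. Consider the *exclusion randomizer*, which maps $x\in[k]$ to a uniform element of $[k]\setminus\{x\}$. It is $(0,\frac1{k-1})$-LDP. Every output is impossible under some input, so no representation of it as a mixture has a pure component of positive weight. A simulator must therefore remove probability mass as well as add it. The amount to remove depends on the unknown distribution, and $n$ independent decisions must be made from only $O(\delta n)$ samples. Under full interaction there is a further obstacle: a user's early messages have already influenced others and cannot be withdrawn.

**Our contribution:**

- We simulate every sequential $(\epsilon,\delta)$-LDP protocol with one pure report per user and $O(\delta t+\log(2/\gamma))$ public samples by time $t$. The error over the entire infinite horizon is at most $\gamma$ (Theorem 1).
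- We simulate fully interactive protocols with $O(\delta n/\gamma^2+\log(2/\gamma))$ public samples (Theorem 2). This gives an equivalence of the two models for every statistical task (Corollary 3).
- We determine the minimax regret of cascading bandit under $(\epsilon,\delta)$-LDP up to logarithms (Theorems 5 and 6). The standard worst-case conversion of the bound in [23] is $\tilde O(K\sqrt{LT}/\epsilon)$. We obtain $\tilde O(\sqrt{KLT}/\epsilon)$ with $\delta=0$, and show that $\delta$ improves this rate only when it exceeds $\epsilon^2/K$.

## 2 Related work

**Cascading bandit.** Kveton et al. [15] gave gap-dependent bounds. Vial et al. [22] proved that the non-private minimax regret is $\tilde\Theta(\sqrt{LT})$. Chen et al. [7] studied private combinatorial semi-bandits, and [23] treated cascade feedback.

**Approximate local privacy.** The closest earlier result is due to Bun, Nelson and Stemmer [5], who convert approximate local protocols to pure ones. Extensions appear in [9, 10] and, for interactive decision making, in [8]. These conversions lose at least order $\delta n$ in total variation, so they give nothing when $\delta n\ge1$. For larger $\delta$ there are contraction inequalities [1, 18] and the less-noisy comparison with erasure channels [19]. Those results bound divergences and do not provide a simulation.

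**Privacy with extra samples.** Local protocols assisted by a small trusted curator were studied in [2, 4], and local protocols with public data in [16]. Our results identify the public-data model with approximate LDP.

**Techniques.** Comparing a randomizer with its behavior on a reference input follows [5]. Our pool is the classical Poisson embedding, used as in the method of soft local times [20]. We also use the Bernoulli factories of Nacu and Peres [17], the slow revelation of bits from [3], and the posterior resampling of users from [13]. To our knowledge, the two-sample identity in Lemma 1 and the two simulators are new.

## 3 Problem formulation

### 3.1 Cascading bandit

Item $j\in[L]$ attracts each user independently with unknown probability $w_j$. In round $t$ the server shows an ordered list $A_t$ of $K$ distinct items. The feedback $C_t$ is the position of the first attractive item, or $K+1$ if there is none. With $f(A,w)=1-\prod_{j\in A}(1-w_j)$, the regret is
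$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_Af(A,w)-f(A_t,w)\Big).$$
Under LDP the server chooses a list and a randomizer from the history, and sees only the randomized $C_t$.

### 3.2 Local differential privacy

A randomizer is a Markov kernel $x\mapsto Q_x$ between standard Borel spaces. Write $Q_P=\int Q_x\,P(dx)$.

**Definition 1.** $Q$ is $(\epsilon,\delta)$-LDP if $Q_x(S)\le e^\epsilon Q_y(S)+\delta$ for all $x,y$ and all measurable $S$. If $\delta=0$, it is *pure*, or $\epsilon$-LDP.

Users hold independent records from an unknown distribution $P$. We consider three interaction models.

- In a *sequential* protocol, each user reports once, through an $(\epsilon,\delta)$-LDP randomizer chosen from earlier reports.
- In a *non-interactive* protocol, all these randomizers are chosen in advance.
- A *fully interactive* protocol produces a transcript of $m<\infty$ bits. The past determines the speaker at step $t$. A speaker holding $x$ sends $z$ with probability $q_t(z\mid x)$, which may depend on the past.

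For the last model, a *strategy against user $i$* is any rule for choosing the other users' bits. As in [4], privacy means that for every $i$, every strategy and every value of the server's coins, the map from $i$'s record to the transcript is $(\epsilon,\delta)$-LDP.

A *public sample* is a further independent draw from $P$ that the server sees in the clear. Users must be protected for every value of the public samples. Non-interactive randomizers may not depend on them.

Throughout, $x_0$ is a fixed record, $C$ is an absolute constant that may change from line to line, and $\tilde O$ hides factors polylogarithmic in $L$ and $T$.

## 4 Approximate privacy as pure privacy with public samples

### 4.1 Warm up: a server that knows the distribution

Let $Q$ be $(\epsilon,\delta)$-LDP with $0<\delta\le1/2$. Put $\nu=Q_{x_0}$, and let $r_x$ be a jointly measurable density of the part of $Q_x$ that is absolutely continuous with respect to $\nu$. Let $\tilde r_x$ be $r_x$ clipped to $[e^{-\epsilon},e^\epsilon]$. Define
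$$\mu_x=\int\tilde r_x\,d\nu,\qquad Q'_x=\frac{\tilde r_x}{\mu_x}\,\nu,\qquad b_x=(1-e^\epsilon r_x)_+,$$
$$G_{x,y}=\frac12\Big[Q_x+Q_y-(1-\delta)\big((1-b_y)Q'_x+(1-b_x)Q'_y\big)\Big].$$

**Lemma 1.** Let $\epsilon'=2\epsilon+\min\{2\epsilon,\log\frac{1+\delta}{1-\delta}\}$. For all $x,y$:

1. $Q'$ is $\epsilon'$-LDP.
2. $\int b_x\,dQ'_y\le3\delta/(1-\delta)\le6\delta$.
3. $G_{x,y}$ is a nonnegative measure with mass $|G_{x,y}|\in[\delta,4\delta]$.

Put $\beta(z)=\mathbb E_{y\sim P}\,b_y(z)$. Averaging over independent $x,y\sim P$ gives
$$Q_P=(1-\delta)(1-\beta)\,Q'_P+\mathbb E\,G_{x,y}.\tag{1}$$
A server that knows $P$ can therefore collect a pure report $Z'$ and *veto* it with probability $\beta(Z')$. It discards a surviving report with probability $\delta$. It replaces a vetoed or discarded report by a draw from the normalized last term of (1). The result has law exactly $Q_P$.

Replacements are rare and can be made from public samples. The expensive step is the veto, which seems to need a new sample for every user.

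### 4.2 Improvement: one pool for all users

Give public samples $Y_1,Y_2,\dots$ heights $U_1<U_2<\cdots$ from an independent rate-one Poisson process. Call this the *pool*. It keeps a function $H$, initially zero. A *query* with a bounded function $h\ge0$ returns all $Y_j$ such that
$$H(Y_j)<U_j\le H(Y_j)+h(Y_j),$$
and then adds $h$ to $H$. Each answer is a new Poisson process of intensity $hP$ (Lemma 2). A query with $h(y)=2b_y(Z')$ is thus nonempty with probability $1-e^{-2\beta(Z')}$. Only on this rare event do we spend fresh samples to correct the probability to $\beta(Z')$.

> **Algorithm 1: Simulation by vetoes.**
>
> Split the public samples into a screening stream, a pool and a fresh stream. Set $s_0=C\log(2/\gamma)$ and $s_t=\lceil40\delta t+s_0\rceil$. In round $t$:
>
> 1. Obtain the randomizer $Q$ from the original protocol. The user sends $Z'$ through $Q'$.
> 2. Let $\hat\beta$ be the mean of $b_y(Z')$ over the first $s_t$ screening samples $y$.
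> 3. If $\hat\beta>1/4$, draw a fresh $y$ and veto with probability $b_y(Z')$.
> 4. Otherwise query the pool with $h(y)=2b_y(Z')$, reading only heights up to $s_t$. If the answer is empty, do not veto. If it is nonempty, run the procedure of Lemma 3 on fresh samples and veto if it returns 1.
> 5. If there is no veto, output $Z'$ with probability $1-\delta$. In all other cases, draw fresh pairs $(x,y)$, accepting each with probability $|G_{x,y}|/(4\delta)$. Output a draw from $G_{x,y}/|G_{x,y}|$ for the first accepted pair.
>
> If the budget in Theorem 1 would be exceeded, output $Z'$ in this and all later rounds.

**Theorem 1.** Let $\epsilon\ge0$, $0<\delta\le1/2$ and $0<\gamma<1$. Algorithm 1 is $\epsilon'$-LDP, and for every $t$ it reads at most
$$C\big(\delta t+\log(2/\gamma)\big)$$
public samples in its first $t$ rounds. For every $P$ and every sequential $(\epsilon,\delta)$-LDP protocol, its infinite output sequence is within total variation $\gamma$ of the true sequence of reports, jointly with the protocol's coins.

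The constant does not depend on $\epsilon$, the domain or the report space. A non-interactive protocol remains non-interactive, since $Q'$ depends only on $Q$.

### 4.3 Generalization: full interaction

Now let $0<\epsilon\le1$, and set $\omega=e^{-3}/4$ and $c=\omega/4$. Choose $0<\kappa\le\epsilon$ with $e^2(e^\kappa-1)\le c$. By revealing bits slowly (Appendix C), we may assume that
$$q_t(z\mid x)\le e^\kappa q_t(z\mid y)\quad\text{for all }t,z,x,y.\tag{2}$$

The following quantities are defined for each user $i$, whose index we suppress. Let $r_t(x)$ be the product of $q_s(z_s\mid x)/q_s(z_s\mid x_0)$ over the steps $s\le t$ at which she speaks. Define
$$\sigma(x)=\min\{t:|\log r_t(x)|\ge2\epsilon\},\qquad\tau(x)=\min\{t:r_t(x)\ge e^2\},$$
with $\min\emptyset=\infty$, and
$$d_t(x)=r_{t\wedge\tau}(x)-r_{t\wedge\sigma}(x),\qquad a_t(x)=r_\tau(x)\mathbf 1\{\tau(x)\le t\}.$$

We treat the likelihood in three parts. The user herself supplies $r_{t\wedge\sigma}$, which is private. The bounded correction $d_t$ is estimated from public data. Records that reach $\tau$ are supplied by the pool.

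Let $\hat d_t,\hat a_t$ be the averages of $d_t,a_t$ over $N=\lceil C\delta n/\gamma^2\rceil$ public samples shared by all users. Define
$$\theta=\min\{t:\max(|\hat d_t|,\hat a_t)>c\},\qquad u_t(x)=r_{t\wedge\sigma}(x)+\hat d_t-\omega,$$
$$\Lambda(a,b)=\int_0^1\frac{dv}{\omega-(1-v)a-vb}.$$

> **Algorithm 2: Simulation under full interaction.**
>
> Independently mark each of the $n$ slots *dummy* with probability $\omega$, and *live* otherwise. All slots start *unassigned*. When a slot must speak at step $t$:
>
> 1. If it has been assigned a public record $x$, the server draws the bit from $q_t(\cdot\mid x)$. If it is an unassigned dummy, the server uses $q_t(\cdot\mid x_0)$. Otherwise its user, holding $x$, sends $z$ with probability $q_t(z\mid x_0)\,u_t(x)/u_{t-1}(x)$, where $u_t$ is evaluated with $z$ appended.
> 2. If the slot is unassigned and $t=\theta$, draw fresh public samples $x$, accepting each with probability $e^{-3}r_t(x)\mathbf 1\{\tau(x)\ge t\}$. Assign the first accepted one.
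> 3. If the slot is an unassigned dummy and $t<\theta$, query the pool with $h=\Lambda(\hat a_{t-1},\hat a_t)(a_t-a_{t-1})$, reading heights up to $s=C(\delta n+\log(2/\gamma))$. If the answer is nonempty, assign a uniform element of it.
>
> Abort if the budget in Theorem 2 would be exceeded.

**Theorem 2.** Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $0<\gamma<1$. For every fully interactive $(\epsilon,\delta)$-LDP protocol on $n$ users, Algorithm 2 is $12\epsilon$-LDP and reads at most
$$C\big(\delta n/\gamma^2+\log(2/\gamma)\big)$$
public samples. For every $P$, it reproduces the transcript within total variation $\gamma$.

The bound does not depend on the length of the protocol.

A *task* specifies a family of distributions and, for each of them, a set of correct outputs.

**Corollary 3.** Fix a task and one of the three interaction models. In the fully interactive model, assume $0<\epsilon\le1$ and a finite domain. For each $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that:

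1. If an $(\epsilon,\delta)$-LDP protocol with $n$ users fails with probability at most $\alpha$, then some $12\epsilon$-LDP protocol with $n$ users and at most $C_\gamma\delta n$ public samples fails with probability at most $\alpha+\gamma$.
2. If an $\epsilon$-LDP protocol with $n$ users and at most $\delta n$ public samples fails with probability at most $\alpha$, then some $(\epsilon,\delta)$-LDP protocol with at most $C_\gamma n$ users fails with probability at most $\alpha+\gamma$.

This equivalence is special to the local model. A central $(0,n^{-1/2})$-private algorithm estimates a Bernoulli mean with error $O(n^{-1/2})$ by adding Laplace noise. The corresponding $\sqrt n$ public samples give error of order $n^{-1/4}$.

### 4.4 Relationship with bandits

Consider a stochastic bandit with a finite action set $\mathcal A$, rewards in $[0,1]$, and an arbitrary feedback distribution for each action. An *opt-in round* plays an action and reveals its feedback in the clear. Let $N_a(T)$ be the number of private rounds in which $a$ is played.

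**Corollary 4.** For $0<\delta\le1/2$ and $T\ge2$, every $(\epsilon,\delta)$-LDP bandit algorithm can be converted into an $\epsilon'$-LDP algorithm that adds at most $C(\delta N_a(T)+\log(2|\mathcal A|T))$ opt-in rounds for each action $a$. On any instance where the original has regret $R(T)$, the new regret, including opt-in rounds, is at most
$$(1+C\delta)(R(T)+1)+C|\mathcal A|\log(2|\mathcal A|T).$$

A simulation of the reports cannot avoid a term linear in $|\mathcal A|$. Give each action a fixed feedback drawn uniformly from $[k]$, and play each action once with the exclusion randomizer. Every report then differs from its feedback. A $0$-LDP simulator with $|\mathcal A|/2$ opt-in rounds achieves this with probability at most $(1-1/k)^{|\mathcal A|/2}$.

Cascading bandit has exponentially many actions, so we analyze it directly.

## 5 Cascading bandit under local differential privacy

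Section 4 suggests two candidates: a pure algorithm, and an algorithm that uses only leaked clicks. For the first, we apply the tree mechanism [6, 11] across the positions of one list.

> **Algorithm 3: Cascading UCB with a tree over positions.**
>
> Set $h=\lceil\log_2(K+1)\rceil$ and $g(n)=4h^{3/2}\sqrt n\,\log(4eLT^2)/\epsilon$. Initialize $n_j=\hat Y_j=\hat O_j=0$. In round $t$:
>
> 1. If $\hat O_j>g(n_j)$, let $W_j$ be $\frac{\hat Y_j+g(n_j)}{\hat O_j-g(n_j)}$ clipped to $[0,1]$. Otherwise let $W_j=1$. Show $K$ items with the largest $W_j$.
> 2. For every dyadic interval $I\subsetneq[2^h]$, the user reports $Z_I=\mathbf 1\{C_t\in I\}+\mathrm{Lap}(2h/\epsilon)$, with independent noises.
> 3. For the item $j$ in each position $k$, add $1$ to $n_j$, add $Z_{\{k\}}$ to $\hat Y_j$, and add $1-\sum_IZ_I$ to $\hat O_j$. The sum is over the at most $h$ intervals in the binary decomposition of $\{1,\dots,k-1\}$.

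**Theorem 5.** For $0<\epsilon\le1$, Algorithm 3 is $\epsilon$-LDP and
$$R(T)\le1+64\,h^{3/2}\log(4eLT^2)\log(1+T)\,\frac{\sqrt{KLT}}\epsilon.$$
For $\delta>0$ there is a $(0,\delta)$-LDP algorithm with regret $\tilde O(\sqrt{LT/\delta})$. The better of the two has regret $\tilde O\big(\sqrt{LT/(\delta+\epsilon^2/K)}\big)$.

## 6 Lower bound

**Theorem 6.** Let $L\ge4K$, $0<\epsilon\le1$ and $0\le\delta\le1$. For every $T$ and every $(\epsilon,\delta)$-LDP algorithm, some cascading bandit instance has
$$R(T)\ge\frac1{1920}\min\left\{T,\sqrt{\frac{LT}{\delta+\epsilon^2/K}}\right\}.$$

The randomizers may be chosen adaptively. For $\delta\le\epsilon^2/K$, the rate is that of pure LDP. It exceeds the non-private rate $\sqrt{LT}$ by a factor $\sqrt K/\epsilon$. For larger $\delta$, learning from leaked clicks alone is optimal up to logarithms.

## 7 Conclusion and future work

For i.i.d. users, approximate local privacy has the same power as pure local privacy with a $\delta$ fraction of public data, up to constant factors in the parameters. We have not optimized these constants or addressed running time. Theorem 2 is restricted to $\epsilon\le1$ and depends polynomially on $1/\gamma$, and we do not know whether either restriction is necessary. The logarithmic gap between Theorems 5 and 6 also remains.

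## A Technical lemmas

**Proof of Lemma 1.** Let $E_x$ be a $\nu$-null set carrying the singular part of $Q_x$. Apply privacy to the sets $\{e^\epsilon r_x<1\}\setminus E_x$ and $\{r_x>e^\epsilon\}\cup E_x$. This gives, respectively,
$$\int b_x\,d\nu\le\delta,\qquad\int\min(r_x,e^\epsilon)\,d\nu\ge1-\delta.$$
Also,
$$\min(r_x,e^\epsilon)\le\tilde r_x\le\max(r_x,e^{-\epsilon})=r_x+e^{-\epsilon}b_x.\tag{3}$$
Hence $\mu_x\in[1-\delta,1+\delta]$. Clipping also gives $\mu_x\in[e^{-\epsilon},e^\epsilon]$ and $\tilde r_x/\tilde r_y\le e^{2\epsilon}$. Part 1 follows.

The privacy inequality extends to $[0,1]$-valued functions by integrating over level sets. Apply it to $b_x\mathbf 1_{E_x^c}$. Since $e^\epsilon r_x\le1$ wherever $b_x>0$,
$$\int r_yb_x\,d\nu\le e^\epsilon\int r_xb_x\,d\nu+\delta\le2\delta.$$
By (3), $\int\tilde r_yb_x\,d\nu\le3\delta$. Dividing by $\mu_y$ proves part 2.

For part 3, (3) and $\mu_x\ge1-\delta$ give
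$$(1-\delta)(1-b_y)\frac{\tilde r_x}{\mu_x}\le(1-b_y)\max(r_x,e^{-\epsilon})\le r_x+e^{-\epsilon}(b_x-b_y).$$
Add the same inequality with $x$ and $y$ exchanged. The last terms cancel, so $G_{x,y}\ge0$. Its mass is
$$\delta+\frac{1-\delta}2\Big(\int b_y\,dQ'_x+\int b_x\,dQ'_y\Big)\in[\delta,4\delta].\qquad\square$$

**Lemma 2.** Suppose that each pool query is chosen from earlier answers and from randomness independent of the pool.

1. Given the past, the answer to $h$ is a Poisson process of intensity $hP$. The expected number of returned points with height above $s$ is $\int[(H+h-s)_+-(H-s)_+]\,dP$.
2. With probability at least $1-e^{-s_0}$, for every $s$ there are at most $2s+s_0$ points of height at most $s$.

*Proof.* The pairs $(Y_j,U_j)$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$, and its restrictions to disjoint regions are independent [14]. For fixed $h$, the points above the graph of $h$, shifted down by $h$, form another such process. It is independent of the points below the graph. Induction over queries proves part 1.

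If $J(s)$ counts the points up to height $s$, then $\exp(J(s)-(e-1)s)$ is a martingale with mean one. Ville's inequality proves part 2. $\square$

**Lemma 3.** Let $\varphi(\beta)=\beta/(1-e^{-2\beta})$, with $\varphi(0)=1/2$. There is a procedure that reads i.i.d. $[0,1]$-valued variables of unknown mean $\beta\le1/2$ and returns 1 with probability exactly $\varphi(\beta)$. The number of variables read has an exponential tail with absolute constants.

*Proof.* Nacu and Peres [17, Theorem 2 and Proposition 21] prove the following. If $I\subset(0,1)$ is a closed interval and $F:I\to(0,1)$ is real analytic, then an $F(p)$-coin can be simulated exactly from $p$-coins. The number of tosses has an exponential tail, uniformly over $p\in I$.

Turn each input $b$ into a coin of bias $1/4+b/2$. Apply their theorem with $I=[1/4,1/2]$ and $F(p)=\varphi(2p-1/2)\in[1/2,4/5]$. $\square$

## B Proof of Theorem 1

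Users run only $Q'$, so privacy follows from Lemma 1. The budget holds by construction.

Write $\beta_t=\beta(Z'_t)$, and call round $t$ a *miss* if $\hat\beta_t\le1/4$ and $\beta_t>1/2$. Define an *ideal run* that has no budget and reads the pool at all heights. On a miss, it skips step 4 and vetoes with the exact probability $\beta_t$.

Given the past and $Z'_t$, every branch of the ideal run vetoes with probability $\beta_t$. For step 4, this follows from Lemmas 2 and 3, because $(1-e^{-2\beta_t})\varphi(\beta_t)=\beta_t$. The rejection sampler in step 5 has law proportional to $\mathbb E\,G_{x,y}$. By (1), each output has conditional law $Q_P$, even given the whole screening stream. Thus the ideal outputs and the protocol's coins have the true joint law and are independent of that stream.

It remains to bound the probability that the ideal and actual runs ever differ. All bounds below are computed in the ideal run.

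*Misses.* The randomizer and $Z'_t$ are independent of the screening stream. By Lemma 1 and Markov's inequality, $\Pr(\beta_t>1/2)\le12\delta$. Hoeffding's inequality then bounds the probability of any miss by
$$\sum_{t\ge1}12\delta e^{-s_t/8}\le3e^{-s_0/8}.$$

*Unread pool points.* Fix $y$, and let $H_t$ be the pool function after round $t$. Its increment at $y$ is at most $2b_y(Z'_t)$, where $b_y(Z'_t)\in[0,1]$ has conditional mean at most $6\delta$. Hence
$$\mathbb E\,e^{H_t(y)}\le\big(1+6(e^2-1)\delta\big)^t\le e^{39\delta t}.$$
By Lemma 2, the expected number of points returned above $s_t$ in round $t$ is at most
$$\int\mathbb E\big[2b_y(Z'_t)\mathbf 1\{H_{t-1}(y)>s_t-2\}\big]P(dy)\le12\delta\,e^{2-s_0-\delta t}.$$
The sum over $t$ is at most $12e^{2-s_0}$.

*Budget.* Screening reads $s_t$ samples by time $t$. Except with probability $e^{-s_0}$, the pool has at most $2s_t+s_0$ points below $s_t$ for all $t$.

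Fresh samples are used in steps 3, 4 and 5 with conditional probabilities at most $24\delta$, $12\delta$ and $4\delta$, respectively. When a step uses them, their number has a uniform exponential tail. So there is an absolute $\lambda>0$ such that the number $F_t$ used by any one of these steps satisfies
$$\mathbb E[e^{\lambda F_t}\mid\text{past}]\le1+C\delta.$$
By Ville's inequality, $\lambda\sum_{u\le t}F_u\le C\delta t+s_0$ for all $t$, except with probability $e^{-s_0}$.

The runs therefore differ with probability at most $Ce^{-s_0/8}\le\gamma$. $\square$

## C Proof of Theorem 2

**Step 1: slow revelation.** Replace each bit by many independent $\kappa$-randomized responses to it, and continue the protocol with their majority. Given the record and the past, each new bit is a mixture of the two randomized-response distributions. This gives (2).

A strategy against the new protocol can be imitated against the old one by generating the noisy copies itself. The two experiments differ only if a majority is wrong. With enough copies, the new protocol is therefore $(\epsilon,2\delta)$-LDP, and its decoded transcript is within $\gamma/10$ of the original. We rename $2\delta$ as $\delta$.

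**Step 2: consequences of privacy.** Fix a user and a strategy against her. Let $\Pr_0$ and $\mathbb E_0$ refer to her holding $x_0$. Then $r_t(x)$ is the likelihood-ratio martingale of $x$ against $x_0$. We have $\sigma\le\tau$, and (2) gives
$$e^{-3\epsilon}\le r_{t\wedge\sigma}\le e^{3\epsilon},\qquad r_{t\wedge\tau}\le e^3,\qquad|d_t-d_{t-1}|\le c.$$

For any stopping time $\eta\le m$, privacy gives $\mathbb E_0(r_\eta-e^\epsilon)_+\le\delta$ and $\mathbb E_0(1-e^\epsilon r_\eta)_+\le\delta$. If $r\ge e^{2\epsilon}$, then $r-1\le2(r-e^\epsilon)$. If $r\le e^{-2\epsilon}$, then $1-r\le2(1-e^\epsilon r)$. Thus
$$\mathbb E_0\big[|r_\eta-1|\,\mathbf 1\{|\log r_\eta|\ge2\epsilon\}\big]\le4\delta.\tag{4}$$

Suppose also that $\eta\ge\sigma\wedge m$. On $\{\sigma\le m\}$, either $|\log r_\eta|\ge2\epsilon$ or $|r_\eta-1|\le e^2|r_\sigma-1|$. Applying (4) at $\sigma\wedge m$ and at $\eta$ gives
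$$\mathbb E_0|r_\eta-r_{\sigma\wedge m}|\le4(2+e^2)\delta.\tag{5}$$

The event $\{\tau(x)\le m\}$ has probability $\mathbb E_0a_m(x)$ under $x$. This is at least $e^2$ times its probability under $x_0$, and at most $e$ times that probability plus $\delta$. Together with (5) and $|d_m|\le e^3$, we obtain, for every $x$,
$$\mathbb E_0d_m(x)^2\le C\delta,\qquad\mathbb E_0a_m(x)\le2\delta,\qquad{\Pr}_0(\tau(x)\le m)\le\delta.\tag{6}$$

**Step 3: privacy of Algorithm 2.** For $t\le\theta$ we have $|\hat d_t|\le2c$, so $u_t(x)\ge e^{-3\epsilon}/2\ge2\omega$. Since $u_t(x)$ is a martingale under $q_t(\cdot\mid x_0)$, the live user's probabilities are valid. Her likelihood telescopes. Under any strategy, the ratio for two records at her last step $t$ is
$$\frac{u_t(x)}{u_t(y)}\le1+\frac{e^{3\epsilon}-e^{-3\epsilon}}{e^{-3\epsilon}/2}=2e^{6\epsilon}-1\le e^{12\epsilon}.$$

**Step 4: an exact oracle run.** Until Step 7, ignore the budget and the height limit. Let $\bar d_t,\bar a_t$ be the means of $d_t,a_t$ under $P$. The *oracle run* uses them in place of $\hat d_t,\hat a_t$ in $u_t$ and $\Lambda$, but keeps the same $\theta$.

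For each slot, let $t^*=\min\{t:\max(|\bar d_t|,\bar a_t)>2c\}$. *Cut* either run immediately after the bit at step $t$ if some slot has $t=t^*<\theta$. This rule depends only on the bits and the shared samples. Before a cut, the oracle queries the pool only when $\bar a_t\le\omega/2$, and a live user speaks only when $|\bar d_t|\le3c$. So the oracle run is well defined.

We claim that, given the shared samples, its bits have the law of the true transcript cut by the same rule. The probability of a prefix is $\prod_{s\le t}q_s(z_s\mid x_0)$ times a product of weights, one for each slot. In the true protocol that weight is $\mathbb E_Pr_t$.

In the oracle run, use Lemma 2 and the identity
$$e^{-\Lambda(a,b)(b-a)}=\frac{\omega-b}{\omega-a}.$$
Immediately after the bit at a step $t\le\theta$, the weight of a slot splits as follows.

- The live state has weight $M_t:=\mathbb E_Pr_{t\wedge\tau}-\omega\ge2\omega$.
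- The unassigned dummy state has weight $\omega-\bar a_{t-1}$.
- Assignment of $x$ at a step $s<t$ has weight $(a_s-a_{s-1})(x)\frac{r_t(x)}{r_s(x)}P(dx)=r_t(x)\mathbf 1\{\tau(x)=s\}P(dx)$.

The first two weights sum to $\mathbb E_P[r_t\mathbf 1\{\tau\ge t\}]$, so the total is $\mathbb E_Pr_t$. At $t=\theta$, rejection sampling turns the unassigned weight into $r_t(x)\mathbf 1\{\tau(x)\ge t\}P(dx)$. From then on the slot has weight $r_t(x)P(dx)$. This proves the claim. It also shows that each rejection trial succeeds with probability at least $2\omega e^{-3}$.

**Step 5: cuts and fresh samples.** From now on, $\Pr_0$ uses the strategy in which all other users are honest with independent records from $P$. By privacy, every $[0,1]$-valued function $F$ of the true transcript satisfies $\mathbb EF\le e\,\mathbb E_0F+\delta$. Combining this with (6) and the inequalities of Jensen, Doob and Markov gives, in the true protocol,
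$$\Pr(t^*\le m)\le C\delta,\qquad\Pr(\theta\le m)\le C\delta,\qquad\mathbb E\,\bar a_m\le C\delta.\tag{7}$$

The true transcript is independent of the shared samples. Given the transcript, $t^*<\theta$ requires one of two averages of bounded variables to deviate by more than $c$ at the fixed time $t^*$. By Chebyshev's inequality this has probability at most $C/N$. Hence the oracle run is cut with probability at most $C\delta n/N$. By (7), it uses at most $C\delta n$ fresh samples in expectation.

**Step 6: comparison of the runs.** For each cut run, record the shared samples, marks, bits, pool answers, fresh samples and assignments. The live users' records are integrated out. The log-likelihood ratio of the oracle run to the actual run is a sum of terms from live slots and from pool queries.

A live slot contributes $\log(M_\eta/\hat M_\eta)$. Here $\hat M_t=M_t+\hat d_t-\bar d_t\ge2\omega$, and $\eta$ is the earliest of $\theta$, the cut and $m$. By the weights in Step 4, its expected contribution given the shared samples is
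$$\mathbb E_0\Big[M_\eta\log\frac{M_\eta}{\hat M_\eta}\Big]\le\mathbb E_0\Big[\frac{(M_\eta-\hat M_\eta)^2}{\hat M_\eta}+M_\eta-\hat M_\eta\Big]\le\frac{\mathbb E_0(\hat d_m-\bar d_m)^2}{2\omega}.$$
The last step uses that $\hat d_t-\bar d_t$ is a martingale starting at zero. By (6), the average over the shared samples is at most $C\delta/N$.

On $[0,\omega/2]^2$, the function $\Lambda$ is Lipschitz and takes values in $[1/\omega,2/\omega]$. Poisson laws satisfy $\mathrm{KL}(\mathrm{Poi}(v)\|\mathrm{Poi}(v'))\le(v-v')^2/v'$, and the returned points have the same law in both runs given their number. A query at step $t$ therefore contributes conditional divergence at most
$$C(\bar a_t-\bar a_{t-1})\big[(\hat a_t-\bar a_t)^2+(\hat a_{t-1}-\bar a_{t-1})^2\big].$$
By Step 4, the expected sum for a slot is at most the expected sum of these expressions over all steps of the true transcript. That transcript is independent of the shared samples, so the latter is at most $C\,\mathbb E\bar a_m/N\le C\delta/N$.

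The total divergence is at most $C\delta n/N$. By Pinsker's inequality, the two cut runs are within total variation $C\sqrt{\delta n/N}$.

**Step 7: the height limit.** Work in the actual run and fix $x$. For a dummy slot $i$, let $V_i$ be the largest conditional probability, over strategies, that $\tau_i(x)\le m$ when user $i$ holds $x_0$. Freeze $V_i$ when the slot is assigned. Initially $V_i\le\delta$, by (6).

When the unassigned dummy $i$ speaks, $V_i$ makes a martingale step. When another slot speaks, $V_i$ cannot increase, since a strategy could have chosen that bit. Thus the product of $1+V_i$ over dummy slots is a supermartingale.

A slot that increases $H(x)$ has $V_i=1$ from then on, and adds at most $2e^3/\omega$ to $H(x)$. The final pool function therefore satisfies
$$\mathbb E\,2^{H(x)/C}\le(1+\delta)^n.$$
By Lemma 2, the probability that any returned point lies above $s$ is at most
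$$\int\mathbb E(H(x)-s)_+\,P(dx)\le Ce^{\delta n}2^{-s/C}\le\gamma/10.$$
Also, except with probability $\gamma/10$, there are $O(s)$ points below $s$.

Choose the constant in $N$ so that the cut probability and the distance in Step 6 are each at most $\gamma/10$. By Markov's inequality, the oracle uses at most $C\delta n/\gamma$ fresh samples except with probability $\gamma/10$. These five errors and the error in Step 1 sum to less than $\gamma$. The number of public samples is $N+O(s+\delta n/\gamma)$, as claimed. $\square$

## D Proofs of Corollaries 3 and 4

**Corollary 3.** For part 1, the case $\delta=0$ is immediate. If $\delta>1/2$, run the protocol on $n$ public samples. Otherwise, if $\delta n\ge\gamma/C$, apply Theorem 1 or 2 and absorb the additive term into $C_\gamma\delta n$.

If $\delta n<\gamma/C$, use no public samples. In the one-report models, replace $Q$ by $Q'$. By (1) and Lemma 1, this costs at most $4\delta$ in total variation per user. Under full interaction, let each user follow her record until $\sigma$ and follow $x_0$ afterwards. This is $6\epsilon$-LDP. By (5) with $\eta=m$, changing users one at a time costs at most $C\delta$ each.

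For part 2, there is nothing to prove if $\delta n<1$. Otherwise add $\lceil Cn\log(2/\gamma)\rceil$ users, each of whom reveals her record with probability $\delta$ and sends a blank otherwise. This is $(0,\delta)$-LDP. By a Chernoff bound, it supplies at least $\delta n$ independent samples with probability at least $1-\gamma$. $\square$

**Corollary 4.** Run one copy of Algorithm 1 for each action, with $\gamma=1/(|\mathcal A|T)$, and obtain its public samples from opt-in rounds. Replace the true reports by simulated ones, one action at a time. At each replacement, the rest of the system is a randomized sequential protocol for that action, so Theorem 1 applies.

The action sequence changes by at most $1/T$ in total variation, so the private rounds have regret at most $R(T)+1$. Multiplying each action's opt-in budget by its gap and summing gives the remaining terms. $\square$

## E Proof of Theorem 5

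Each click lies in exactly $h$ reported intervals. The $\ell_1$ sensitivity is therefore at most $2h$, and the Laplace mechanism [12] gives $\epsilon$-LDP.

For a displayed item $j$, let $o_t(j)$ be the probability that no earlier item in $A_t$ is attractive. Let $S_j$ be the sum of $o_t(j)$ over its displays so far. Both $\hat Y_j-w_jS_j$ and $\hat O_j-S_j$ are martingales.

Each increment is a centered indicator plus at most $h$ independent Laplace variables. For $|\lambda|\le\epsilon/(4h)$, its conditional log-moment generating function is at most $\lambda^2(1/8+8h^3/\epsilon^2)$. After $n$ displays, take $\lambda=\pm\epsilon/(4h^{3/2}\sqrt n)$. Each martingale then exceeds $g(n)$ in absolute value with probability at most $1/(2LT^2)$. So with probability at least $1-1/T$, for all items and rounds,
$$|\hat Y_j-w_jS_j|\le g(n_j),\qquad|\hat O_j-S_j|\le g(n_j).$$

Work on this event. Then $W_j\ge w_j$. If $S_j\ge4g(n_j)>0$, then
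$$W_j\le\frac{w_jS_j+2g(n_j)}{S_j-2g(n_j)}\le w_j+\frac{8g(n_j)}{S_j}.$$
Let $N_j$ be the final number of displays of $j$. For $N_j\ge1$ we have $g(N_j)\ge1$, so in all cases
$$W_j-w_j\le\min\Big\{1,\frac{8g(N_j)}{S_j}\Big\}\le\frac{16g(N_j)}{S_j+2}.$$

By optimism and the usual telescoping of the product [15, 21], the regret in round $t$ is at most
$$f(A_t,W)-f(A_t,w)\le\sum_{j\in A_t}o_t(j)(W_j-w_j).$$
Each display increases $S_j$ by $o_t(j)\le1$. Hence the sum of $o_t(j)/(S_j+2)$ over the displays of $j$ is at most $\log(1+T)$. Finally, $\sum_j\sqrt{N_j}\le\sqrt{KLT}$, and the failure event contributes at most 1. This proves the first bound.

For the second, we use [22, Theorem 2]: CascadeKL-UCB has regret $R_0(n)=\tilde O(\sqrt{nL})$ after $n$ rounds on every instance. Let each user reveal $C_t$ with probability $\delta$. Repeat each list chosen by CascadeKL-UCB until its feedback is revealed, and pass that feedback to it.

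The block lengths are independent geometric variables of mean $1/\delta$, and are independent of the sequence of chosen lists. The number of blocks begun by time $T$ is $J\sim1+\mathrm{Bin}(T-1,\delta)$. Charging every begun block in full gives
$$R(T)\le\mathbb ER_0(J)/\delta=\tilde O\big(\sqrt{L(1+\delta T)}/\delta\big).$$
This is the claim when $\delta T\ge1$. Otherwise $R(T)\le T\le\sqrt{LT/\delta}$. The combined bound follows from $\max\{\delta,\epsilon^2/K\}\ge(\delta+\epsilon^2/K)/2$. $\square$

## F Proof of Theorem 6

Put
$$\rho=\delta+\frac{\epsilon^2}K,\qquad p=\frac1{4K},\qquad\Delta=\min\Big\{1,\frac1{20}\sqrt{\frac L{\rho T}}\Big\}.$$
Make each item *good* independently with probability $\pi=K/L\le1/4$. Good items have weight $p(1+\Delta)$, and bad items have weight $p$.

**Information in one report.** Fix a list with a bad item in position $k$. Let $\mu$ be the law of the click, and let $\mu^+$ be its law when that item is made good. Let $\mu'$ be its law given that the first $k$ items are unattractive. Then
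$$\mu^+-\mu=p\Delta\,o\,(\mathbf 1_k-\mu'),$$
where $o\le1$ is the probability of reaching position $k$. Since $(1-2p)^K\ge1/2$, we have $\mu(k)\ge1/(8K)$, $\mu'\le2\mu$ and $\mu^+\ge\mu/2$.

Let $q,q^+,q',q_k$ be the densities of the report under $\mu,\mu^+,\mu',\mathbf 1_k$, with respect to a common dominating measure. Then $q_k\le8Kq$, $q'\le2q$ and $q^+\ge q/2$. Set
$$v=(q_k-e^\epsilon q')_++(e^{-\epsilon}q'-q_k)_+.$$
Privacy gives $\int v\le2\delta$. Also $v\le8Kq$ and $|q_k-q'|\le(e^\epsilon-1)q'+v$. Therefore
$$\int\frac{(q_k-q')^2}q\le4(e^\epsilon-1)^2+32K\delta\le32K\rho,$$
and
$$\mathrm{KL}(q\|q^+)\le\int\frac{(q-q^+)^2}{q^+}\le2p^2\Delta^2\cdot32K\rho=\frac{4\Delta^2\rho}K.\tag{8}$$

**Displays of good items.** Let $N_j$ count the displays of $j$, and put $n_j=\mathbb E[N_j\mid j\text{ bad}]$. Then $\sum_jn_j\le KT/(1-\pi)\le4KT/3$.

Condition on the status of all items other than $j$. Rounds that do not display $j$ contribute no divergence. The chain rule, (8), and the inequalities of Pinsker and Jensen give
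$$\mathbb E[N_j\mid j\text{ good}]\le n_j+T\sqrt{2\Delta^2\rho\,n_j/K}.$$
Multiply by $\pi$, sum over $j$, and apply Cauchy–Schwarz. The expected number of displays of good items is at most
$$\frac{KT}3+KT\Delta\sqrt{\frac{8\rho T}{3L}}\le\frac{5KT}{12}.$$

**Regret.** The number $B$ of good items has mean $K$ and variance at most $K$. An optimal list contains $\min(K,B)$ of them, and
$$\mathbb E\min(K,B)=K-\tfrac12\mathbb E|B-K|\ge K/2.$$
Replacing a bad item by a good one raises the reward by at least $p\Delta/2$. The regret averaged over the instance is thus at least
$$\frac{p\Delta}2\Big(\frac{KT}2-\frac{5KT}{12}\Big)=\frac{\Delta T}{96}\ge\frac1{1920}\min\Big\{T,\sqrt{LT/\rho}\Big\}.$$
Some instance has regret at least this average. $\square$
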